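# The Price of an Unknown Grid Topology in Hierarchical Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical conformal prediction asks for circuit-level intervals whose sums remain valid at every substation, and it assumes that the assignment of circuits to substations is known. We ask how much interval width this knowledge is worth. With $K$ circuits and $n$ calibration vectors, we compare methods of miscoverage $\alpha$ with an oracle that knows both the distribution and the topology, faces the least favorable topology, and is held to a stricter level $\beta<\alpha$. Either piece of knowledge alone is almost enough: an unknown distribution costs at most a factor $2$ once $n\gtrsim\log K$, and an unknown topology costs $O(\log K/\log\log K)$. When both are unknown and $\log K\lesssim n\lesssim K$, the minimax cost is
$$(K/n)^{1/(2d)},\qquad d=\lfloor\alpha/\beta\rfloor-1,$$
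up to logarithmic factors, for every noninteger $\alpha/\beta>2$. For $\alpha/\beta<2$ it is infinite. A single conformal algorithm, which does not use $\beta$, attains all the finite rates. No moment or regularity assumption is needed.

## 1 Introduction

Utilities forecast the adoption of distributed energy resources circuit by circuit, and add the forecasts when planning substations. Point forecasts can be added freely. Prediction intervals cannot, because quantiles are not subadditive (Artzner et al., 1999). Zhou and Zhu (2024) therefore require circuit-level intervals whose summed endpoints also cover each substation total. Their method, HPCP, calibrates the largest residual among the circuits attached to a substation.

This construction needs the affiliation matrix that assigns circuits to substations, which Zhou and Zhu list as a limitation. A network may be reconfigured after its forecasts are issued, and the users of published intervals may group them in ways the forecaster never saw.

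Validity without the topology is easy to obtain, since a box that covers all circuits jointly covers every sum. The difficulty is width. Intervals that work for every topology must work for the hardest one, so the hardest topology is the natural benchmark. This raises the question: *is not knowing the topology any worse than being handed the worst one?*

In this paper, we answer the question up to logarithmic factors. The table gives the width ratio to an oracle at level $\beta<\alpha$, for $\log K\lesssim n\lesssim K$.

| Topology | Distribution | Width ratio |
|---|---|---|
| known | unknown | at most $2$ |
| unknown | known | $O(\log K/\log\log K)$ |
| unknown | unknown | $\widetilde\Theta\big((K/n)^{1/(2d)}\big)$ if $d+1<\alpha/\beta<d+2$, $d\ge1$ |
| unknown | unknown | $\infty$ if $\alpha/\beta<2$ |

The key contribution is the staircase of exponents in the third row, with matching upper and lower bounds. The steps arise because an oracle can spend its miscoverage on different kinds of forecast error for groups of different sizes. A distribution-free method cannot exclude a single group on which all these errors act together.

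Section 2 discusses related work, and Section 3 defines the price of an unknown topology. Section 4 gives the algorithm, and Section 5 states the results. The main proofs are in the appendices.

## 2 Related Works

We discuss conformal prediction for aggregates, the efficiency of distribution-free methods, and the sources of our tools.

We build on split conformal prediction (Papadopoulos et al., 2002; Vovk et al., 2005). Principato et al. (2026) shorten componentwise intervals by reconciling forecasts through a known structural matrix. Their upper-level intervals are calibrated separately, so they are not sums of lower-level intervals. Luo and Zhou (2024) predict sums of labels over exchangeable groups. Methods for joint rectangular coverage, such as Fan and Sesia (2025), need no topology, but joint coverage can cost a factor of order $K$ in our problem (Section 5.2).

Our criterion combines validity under exchangeability with efficiency under i.i.d. sampling, measured against an oracle with stricter coverage. This follows Gao et al. (2025), who study the volume of joint prediction sets. Barber et al. (2021) prove limits on conditional coverage over rich classes of sets. Our lower bound borrows from that work, and from Barber (2020) and Lee and Barber (2021), the device of drawing a finite pool, adapting an alternative to it, and resampling.

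Theorem 5.1 bounds a gap between fractional and integral partitions. In cooperative games this gap measures the cost of stability, and it can be of order $\sqrt K$ (Bachrach et al., 2009). We use the familiar scheme of sampling sets and then resolving conflicts (see Feige, 2009), with a different analysis because quantiles of subset sums are neither monotone nor subadditive. Lemma C.1 is in the spirit of Nikishin (1970), who derives stronger bounds outside an exceptional event from bounds in probability. We also use the anti-concentration inequality of Esseen (1968) and the margin argument of Koltchinskii and Panchenko (2002).

The closest work is Zhou and Zhu (2024), whose coverage requirement we adopt. They assume a known topology and compare their score with two alternative scores. We remove the topology and compare against all valid intervals. To our knowledge, no oracle inequality or minimax lower bound has been published for this problem.

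## 3 Problem Setup

There are $K\ge3$ circuits. Let $Y^{(1)},\dots,Y^{(n+1)}\in\mathbb R^K$ be adoption counts, or their residuals from a separately trained forecast. We observe the first $n$. For $x\in\mathbb R^K$ and $S\subseteq[K]$, write $x(S)=\sum_{k\in S}x_k$. A *box* is a pair of vectors $L\le U$, and its *width* is $\sum_k(U_k-L_k)$.

An affiliation matrix $\mathbf C$ partitions $[K]$ into substations. Let $\mathcal F_{\mathbf C}$ consist of these parts and all singletons, and let $\mathcal F_{\rm all}$ consist of all subsets of $[K]$.

A *method* maps the observations, and possibly independent randomness, to a box $(\hat L,\hat U)$ of width $\hat W\le\infty$. It is *valid on $\mathcal F$* if, for every exchangeable sequence $Y^{(1)},\dots,Y^{(n+1)}$,
$$\mathbb P\big(\hat L(S)\le Y^{(n+1)}(S)\le\hat U(S)\big)\ge1-\alpha\qquad\text{for all }S\in\mathcal F.\tag{1}$$
For $\mathcal F=\mathcal F_{\mathbf C}$, these are the circuit and substation constraints of Zhou and Zhu. A method is *topology-free* if it is valid on $\mathcal F_{\mathbf C}$ for every $\mathbf C$, which is the same as being valid on $\mathcal F_{\rm all}$. It is then valid for hierarchies of any depth.

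For a distribution $P$, call a deterministic box *$\beta$-valid on $\mathcal F$* if $P(L(S)\le Y(S)\le U(S))\ge1-\beta$ for all $S\in\mathcal F$. Let $W_\beta(P,\mathcal F)$ be the infimum of the widths of such boxes. Our benchmark is
$$W^*_\beta(P)=\max_{\mathbf C}W_\beta(P,\mathcal F_{\mathbf C})\le W_\beta(P,\mathcal F_{\rm all}).$$
We fix $0<\beta<\alpha<1/2$. Slack between the levels is needed even for one circuit, since quantiles can jump.

**Definition 3.1.** The *price of an unknown topology*, $\Gamma(n,K)$, is the infimum of the finite numbers $\Gamma$ for which some topology-free method satisfies
$$P^n\big(\hat W\le\Gamma\,W^*_\beta(P)\big)\ge1-1/K\qquad\text{for every }P.$$
It is infinite if there is no such number.

**Example 1 (A misplaced installation).** With probability $2\beta$, one installation appears on circuit $I$ instead of circuit $I'$, where $I,I'$ are independent and uniform. Otherwise the forecast is exact. The residual is thus $e_I-e_{I'}$ or $0$. A group holding a fraction $s$ of the circuits has a nonzero total with probability $2\beta\cdot2s(1-s)\le\beta$. Intervals of width zero are therefore $\beta$-valid for every topology.

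When $n\ll K$, however, almost all observed pairs $\{I,I'\}$ are disjoint. Some group contains exactly one member of almost every pair, and its observed error rate is about $2\beta$. We will show that no distribution-free method can dismiss that group as a coincidence.

## 4 Methodology

### 4.1 Preliminaries: Calibrating One Sum

Put $m=\lceil n/2\rceil$ and $m_\alpha=\lfloor\alpha(m+1)\rfloor$. If $m_\alpha=0$, we return all of $\mathbb R^K$. Otherwise, let $\hat\mu$ be a coordinatewise median of $Y^{(m+1)},\dots,Y^{(n)}$, and set $X^{(j)}=Y^{(j)}-\hat\mu$. The split conformal radius for a group $S$ is
$$\hat q(S)=\text{the $m_\alpha$-th largest of }|X^{(1)}(S)|,\dots,|X^{(m)}(S)|.$$

### 4.2 Calibrating All Sums

Call $Q\in[0,\infty)^K$ *feasible* if $Q(S)\ge\hat q(S)$ for all $S\in\mathcal F$. Equivalently,
$$\#\{j\le m:|X^{(j)}(S)|>Q(S)\}<m_\alpha\qquad\text{for all }S\in\mathcal F.\tag{2}$$

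**Algorithm 1.** *Input:* the observations, a level $\alpha$ and a family $\mathcal F$.

1. Compute $\hat\mu$ and the radii $\hat q(S)$.
2. Find a feasible $\hat Q$ that minimizes $\hat Q([K])$, breaking ties lexicographically.
3. Return $\hat L=\hat\mu-\hat Q$ and $\hat U=\hat\mu+\hat Q$.

Step 2 is a linear program, with exponentially many constraints when $\mathcal F=\mathcal F_{\rm all}$. A *fast variant* avoids it. Fix $m_1<m_\alpha$, discard the $m_1$ calibration vectors of largest $\ell_1$ norm, and take
$$\hat Q_k=\frac1{m_\alpha-m_1}\sum_{j\text{ kept}}|X_k^{(j)}|.\tag{3}$$
Since $\sum_{j\text{ kept}}|X^{(j)}(S)|\le(m_\alpha-m_1)\hat Q(S)$, fewer than $m_\alpha-m_1$ kept vectors exceed $\hat Q(S)$. Hence (3) is feasible for $\mathcal F_{\rm all}$. It takes nearly linear time to compute.

## 5 Theoretical Guarantees

Throughout, $c$ and $C$ denote positive constants depending only on $\alpha$, $\beta$ and $d$. Let $D_K$ be the least integer with $D_K!\ge K$, so that $D_K=O(\log K/\log\log K)$.

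### 5.1 Coverage Validity

**Proposition 1 (Validity).** *Algorithm 1 is valid on $\mathcal F$, and the fast variant is valid on $\mathcal F_{\rm all}$.*

This is the usual rank argument. Given the vectors used for centering, the $m$ calibration scores and the test score for $S$ are exchangeable. By feasibility, miscoverage implies that fewer than $m_\alpha$ of the other scores are at least as large as the test score. At most $m_\alpha\le\alpha(m+1)$ of the $m+1$ indices can have this property.

### 5.2 Prediction Efficiency

In this subsection the observations are i.i.d. from an arbitrary $P$. We first withhold one piece of information at a time.

**Proposition 2 (Known topology).** *If $n\ge C\log K$, then Algorithm 1 with $\mathcal F=\mathcal F_{\mathbf C}$ satisfies $\hat W\le2W_\beta(P,\mathcal F_{\mathbf C})$ with probability at least $1-1/K$.*

**Theorem 5.1 (Known distribution).** *For every $P$,*
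$$W_\alpha(P,\mathcal F_{\rm all})\le C\,D_K\,W^*_\beta(P).$$

Thus one box can serve all topologies at little more than the cost of the hardest. The next theorem concerns learning such a box.

**Theorem 5.2 (Neither known).** *Take $\mathcal F=\mathcal F_{\rm all}$. Each of the following bounds holds with probability at least $1-1/K$.*

*(a) If $d\ge1$ is an integer, $\alpha>(d+1)\beta$ and $n\ge C\log K$, then Algorithm 1 satisfies*
$$\hat W\le C\,D_K\log K\,\Big(1+\frac{K\log K}{n}\Big)^{1/(2d)}W^*_\beta(P).$$

*(b) Under the same conditions, the fast variant with $m_1=\lfloor m(\alpha+(d+1)\beta)/2\rfloor$ satisfies $\hat W\le C\,D_K\,K^{1/(2d)}\,W^*_\beta(P)$.*

*(c) For any $\beta<\alpha$, if $n\ge CK$, then Algorithm 1 satisfies $\hat W\le C\,D_K\,W^*_\beta(P)$.*

Algorithm 1 uses neither $\beta$ nor $d$, so it obeys every one of the bounds in (a).

For comparison, HPCP can be made topology-free by treating all circuits as siblings, which gives joint coverage. This can cost a factor of order $K$. Let $Y=e_I$ with $I$ uniform. The box $[0,1/(\beta K)]^K$ is $\beta$-valid on $\mathcal F_{\rm all}$ and has width $1/\beta$. With a zero base forecast, the joint score $\|Y\|_\infty$ always equals one and gives width $2K$.

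**Remark 1.** The main technical obstacle in (a) is that, for $n\ll K$, empirical coverage does not converge uniformly over all subsets. We first show that a narrow oracle box forces most residual vectors to split into a part with small truncated $\ell_1$ norm and a part with small $\ell_2$ norm. Markov's inequality handles the first part, and a margin bound handles the second. The splitting is found by testing the oracle on random subsets of $d$ different densities. The densest test excludes probability at most about $2\beta$, and each of the others about $\beta$. This gives the threshold $(d+1)\beta$.

### 5.3 Optimality

**Theorem 5.3 (Lower bound).** *Let $d\ge0$ be an integer with $\alpha<(d+2)\beta$.*

*(a) If $K\ge Cn$, there is a distribution $P$ such that every topology-free method has $P^n(\hat W\ge1/2)\ge c$, while*
$$W_\beta(P,\mathcal F_{\rm all})\le\begin{cases}C\,(n/K)^{1/(2d)},&d\ge1,\\0,&d=0.\end{cases}$$

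*(b) Suppose (1) is required only for i.i.d. sequences. Then the same holds with the condition $K\ge Cn^2$ and with $(n^2/K)^{1/(2d)}$ in the bound.*

After a change of scale and origin, the hard distribution is supported on vectors of nonnegative integers. The lower bound therefore applies to counts. Combining Theorems 5.2 and 5.3 answers our question.

**Corollary 5.4 (Price of an unknown topology).** *Suppose $d+1<\alpha/\beta<d+2$ for an integer $d\ge0$, and $C\log K\le n\le cK$. If $d=0$, then $\Gamma(n,K)=\infty$. If $d\ge1$, then*
$$c\,(K/n)^{1/(2d)}\le\Gamma(n,K)\le C(\log K)^{5/2}\,(K/n)^{1/(2d)}.$$

For example, consider intervals with $90\%$ coverage. Against oracles with $94\%$, $96\%$ and $97\%$ coverage, the price is respectively infinite, $\widetilde\Theta((K/n)^{1/2})$ and $\widetilde\Theta((K/n)^{1/4})$. By Theorem 5.3(b), the exponent of $K$ is unchanged under i.i.d. validity when $n=K^{o(1)}$.

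**Remark 2.** The hard distribution mixes Example 1 with $d$ further types of error, spread with random signs over $r,r^2,\dots,r^d\approx K/n$ circuits. A group that is too sparse for a type misses its support. In a group that is too dense for it, the signs cancel. Each fixed group is therefore troubled by only one type. In a sample, the supports rarely overlap, so one group can line up the signs of almost all the errors at once.

## 6 Conclusion

We determined, up to logarithmic factors, the minimax cost of making summed prediction intervals valid without the affiliation matrix. The cost is at most logarithmic when the distribution is known or $n\gtrsim K$. With less data it is polynomial or infinite, and its exponent is a step function of $\alpha/\beta$.

The results have three limitations. (i) They are worst-case rates with unoptimized constants, and we report no experiments. The logarithmic factors and the integer values of $\alpha/\beta$ remain open. (ii) The rate-optimal algorithm solves an exponentially large linear program, and the guarantee for the fast variant is weaker by about $n^{1/(2d)}$. (iii) Our upper bounds do not treat serial dependence. For methods valid only under i.i.d. sampling, the optimal dependence on $n$ is also open.

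## Appendix A Auxiliary Lemmas and Proof of Proposition 2

### A.1 Centering

Let $Y\sim P$. Call $\mu$ *central* if $P(Y_k\le\mu_k)>\beta$ and $P(Y_k\ge\mu_k)>\beta$ for every $k$. A vector of population medians is central. Given a center $\mu$, put $X=Y-\mu$ and
$$q_\gamma(S)=\min\{t\ge0:\mathbb P(|X(S)|>t)\le\gamma\}.$$

**Lemma A.1.** *Let the observations be i.i.d. from $P$.*

*(a) $\hat\mu$ is central with probability at least $1-2Ke^{-2(n-m)(1/2-\beta)^2}$.*

*(b) If $\mu$ is central and $(L,U)$ is $\beta$-valid on $\mathcal F_{\mathbf C}$, then $q_\beta(S)\le U(S)-L(S)$ for all $S\in\mathcal F_{\mathbf C}$.*

*(c) Condition on $\mu=\hat\mu$. If $\gamma<\alpha$ and $m\ge2/(\alpha-\gamma)$, then $\mathbb P(\hat q(S)>q_\gamma(S))\le e^{-m(\alpha-\gamma)^2/2}$ for each $S$.*

*Proof.* (a) The half-line $\{t:P(Y_k\le t)\le\beta\}$ has probability at most $\beta$. If it contains $\hat\mu_k$, it contains at least half the centering sample. Apply Hoeffding's inequality, and treat the upper tail in the same way.

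(b) Validity on singletons and centrality force $L\le\mu\le U$. Hence $|X(S)|\le U(S)-L(S)$ whenever $Y(S)$ is covered.

(c) The event requires at least $m_\alpha\ge m(\alpha+\gamma)/2$ scores to exceed $q_\gamma(S)$. Apply Hoeffding's inequality. ∎

*Proof of Proposition 2.* Since $|\mathcal F_{\mathbf C}|\le2K$, parts (a) and (c) show that, with probability at least $1-1/K$, $\hat\mu$ is central and $\hat q\le q_\beta$ on $\mathcal F_{\mathbf C}$. By (b), $Q=U-L$ is then feasible for every box that is $\beta$-valid on $\mathcal F_{\mathbf C}$. Finally, $\hat W=2\hat Q([K])$. ∎

### A.2 Random Subsets

For $h>0$, define
$$H_h(x)=\sum_k\min\{1,x_k^2/h^2\}.$$
A *$p$-sample* of a set contains each element independently with probability $p$.

Esseen's (1968) inequality states that, for independent variables $\xi_k$ with independent copies $\xi_k'$, the quantity $\sup_a\mathbb P(|a+\sum_k\xi_k|\le h)$ is at most a universal constant times $\big(\sum_k\mathbb E\min\{1,(\xi_k-\xi_k')^2/h^2\}\big)^{-1/2}$. Consequently, if $T$ contains each $k$ independently with a probability in $[p,1-p]$, then
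$$\sup_a\mathbb P(|a+x(T)|\le h)\le C_0\big(pH_h(x)\big)^{-1/2}\tag{4}$$
for a universal $C_0\ge1$.

In the other direction, let $T$ be a $p$-sample of $[K]$ and put $s_h(x)=\sum_kx_k\mathbf 1\{|x_k|\le h\}$. A union bound over the coordinates larger than $h$ in modulus, and Chebyshev's inequality for the rest, give
$$\mathbb P\big(|x(T)-p\,s_h(x)|>h\big)\le pH_h(x).\tag{5}$$

The next lemma gives a single random perturbation that preserves a large sum and also exposes a vector with large $H_h$.

**Lemma A.2.** *For each $\epsilon\in(0,1)$ there are $A_0\ge1$ and a finite set $\mathcal T\subset(0,1/2]$ with the following property. Let $p\in(0,1]$, draw $\eta$ uniformly from $\mathcal T$, and let $T$ be an $\eta p$-sample of $[K]$. For all $a\in\mathbb R$, $x\in\mathbb R^K$ and $h>0$,*
$$\mathbb P(|a+x(T)|\le h)\le\epsilon\qquad\text{if }\ |a|>6h\ \text{ or }\ pH_h(x)\ge A_0.$$

*Proof.* Put $B=(2C_0/\epsilon)^2$, $\tau=\epsilon/(2B)$ and $J=\lceil4/\epsilon\rceil$. Let $\mathcal T=\{\tau,\dots,\tau^J\}$ and $A_0=B\tau^{-J}$. Call $\eta$ *high* if $\eta pH_h(x)\ge B$, and *low* if $\eta pH_h(x)\le\epsilon/2$. At most one value is neither.

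At a high value, (4) bounds the conditional probability by $\epsilon/2$. If $pH_h(x)\ge A_0$, all values are high and we are done.

Suppose $|a|>6h$. At a low value, (5) bounds the conditional probability by $\epsilon/2$ unless $|a+\eta p\,s_h(x)|\le2h$. If this inequality held at both $\eta$ and $\theta\eta$ with $\theta\le1/2$, eliminating $s_h(x)$ would give $(1-\theta)|a|\le2h(1+\theta)$, and hence $|a|\le6h$. So it holds for at most one value. The total probability is at most $\epsilon/2+2/J\le\epsilon$. ∎

## Appendix B Proof of Theorem 5.1

The theorem follows from the next lemma by taking $\gamma=\alpha$ and the box $\mu\pm Q$.

**Lemma B.1.** *Let $\mu$ be central and $\gamma\in(\beta,1)$. There is $Q\ge0$ with $Q(S)\ge q_\gamma(S)$ for all $S$ and $Q([K])\le C_1D_KW^*_\beta(P)$, where $C_1$ depends only on $\beta$ and $\gamma$.*

*Proof.* Any disjoint family extends to a topology, so Lemma A.1(b) gives
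$$\sum_iq_\beta(S_i)\le W^*_\beta(P)\qquad\text{for disjoint }S_1,S_2,\dots.\tag{6}$$
By linear programming duality, the least possible $Q([K])$ equals $\sum_{S\ne\emptyset}\lambda_Sq_\gamma(S)$ for some weights $\lambda_S\ge0$ satisfying $\sum_{S\ni k}\lambda_S\le1$ for all $k$. We round these weights to a disjoint family.

Choose $\epsilon>0$ with $c_1:=\gamma(1-4\epsilon)-\beta>0$, and take $A_0,\mathcal T$ from Lemma A.2. Put $t=\epsilon/(2A_0)$, $J=\lceil1/\epsilon\rceil$ and $D=D_K$.

1. Select each $S$ independently with probability $t\lambda_S$. Abort if some circuit lies in more than $D$ selected sets. For a selected $S$, let $G_S$ be its circuits that lie in another selected set, and let $F_S=S\setminus G_S$.
2. Draw $v$ uniformly from $\{i/(JD):1\le i\le J\}$. Independently for each contested circuit, award it to at most one selected set containing it, each having probability $v$. This is possible because $vD\le1$. The set $G'_S$ awarded to $S$ is a $v$-sample of $G_S$.
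3. Independently draw $T$ as in Lemma A.2 with $p=1$, and put $S'=(F_S\setminus T)\cup G'_S$.

Put $S'=\emptyset$ if $S$ is not selected or the procedure aborts. The sets $S'$ are disjoint.

Fix $S$ with $q:=q_\gamma(S)>0$, condition on its selection, and put $h=q/(30JD)$. We claim that
$$\mathbb P(|x(S')|>h)\ge1-4\epsilon\qquad\text{for every fixed $x$ with }|x(S)|\ge q.\tag{7}$$

An abort requires a circuit to lie in at least $D$ other selected sets. This has probability at most $Kt^D/D!\le\epsilon$. Write $H(B)=H_h(x\mathbf 1_B)$ for $B\subseteq[K]$. Each circuit of $S$ is contested with probability at most $t$, so $\mathbb EH(G_S)\le tH(S)$. When there is no abort,
$$x(S')=a-x(F_S\cap T),\qquad a=x(F_S)+x(G'_S).$$

*Case 1: $H(S)\ge2A_0$.* By Markov's inequality, $H(F_S)\ge A_0$ except with probability $2t\le\epsilon$. Applying Lemma A.2 to $-x\mathbf 1_{F_S}$, conditionally on steps 1 and 2, proves (7).

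*Case 2: $H(S)<2A_0$.* Given step 1 and $v$, the probability that $|x(G'_S)-v\,x(G_S)|>h$ is at most $H(G_S)$. This is trivial if $H(G_S)\ge1$, and is Chebyshev's inequality otherwise. On average it is at most $2tA_0=\epsilon$.

Next, at most one value of $v$ satisfies $|x(F_S)+v\,x(G_S)|\le7h$. Indeed, if $|x(G_S)|\ge q/2$, the numbers $x(F_S)+v\,x(G_S)$ are at least $15h$ apart. If $|x(G_S)|<q/2$, they equal $x(S)-(1-v)x(G_S)$ and all exceed $q/2$ in modulus. Thus, except with probability $3\epsilon$, there is no abort and $|a|>6h$. Lemma A.2 again proves (7).

By the definition of $q$, we have $\mathbb P(|X(S)|\ge q)\ge\gamma$. Take $X$ independent of the rounding. Then (7) gives
$$\mathbb E\big[\mathbb P(|X(S')|>h\mid S')\big]\ge\beta+c_1.$$
Hence $q_\beta(S')>h$ with probability at least $c_1$, given that $S$ is selected. Taking expectations in (6),
$$W^*_\beta(P)\ge\frac{t\,c_1}{30JD}\sum_S\lambda_Sq_\gamma(S).\qquad∎$$

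## Appendix C Proof of Theorem 5.2

We begin with what a narrow box implies about individual residual vectors.

**Lemma C.1.** *Suppose $Q\ge0$, $Q([K])\le1$ and $\mathbb P(|X(S)|>Q(S))\le\gamma$ for all $S$. Let $\epsilon\in(0,1/4]$ and $\gamma'=\gamma/(1-2\epsilon)$. There is $A\ge1$, depending only on $\epsilon$, such that:*

*(a) if $p\in(0,1]$ and $Q(S)\le p$, then $\mathbb P\big(pH_p(X)>A\text{ or }|X(S)|>Ap\big)\le\gamma'$;*

*(b) for every $S$, $\mathbb P\big(\|X\|_2^2>A\text{ or }|X(S)|>A\big)\le2\gamma'$.*

*Proof.* By Fubini's theorem, it suffices to find a random set $S'$, independent of $X$, such that each fixed $x$ in the stated event has $|x(S')|>Q(S')$ with probability at least $1-2\epsilon$ in (a), and at least $1/2-\epsilon$ in (b).

(a) Draw $T$ as in Lemma A.2, and put $S'=S\triangle T$ and $h=p/\epsilon$. Since $\mathbb EQ(T)\le p/2$, we have $Q(S')\le p+p/(2\epsilon)\le h$ except with probability $\epsilon$. Also $x(S')=x(S)+x'(T)$, where $x'$ is $x$ with its signs reversed on $S$, and $H_h(x')\ge\epsilon^2H_p(x)$. If $A\ge\max\{A_0/\epsilon^2,6/\epsilon\}$, Lemma A.2 gives $|x(S')|>h$ except with probability $\epsilon$.

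(b) Draw $\zeta$ uniformly from $\{0,\epsilon\}$. Given $\zeta$, include each $k$ in $S'$ independently with probability $1/2+\zeta\mathbf 1\{k\in S\}$. Since $Q(S')\le1$, it suffices to show that $\mathbb P(|x(S')|>1)\ge1/2-\epsilon$. Take $A\ge64C_0^2$. There are three cases.

- Suppose some $|x_k|>2$. Given $\zeta$ and the other choices, at least one of the two choices for $k$ gives $|x(S')|>1$. Each choice has probability at least $1/2-\epsilon$.
- Suppose $\|x\|_\infty\le2$ and $\|x\|_2^2\ge64C_0^2$. Then $H_1(x)\ge16C_0^2$, and (4) with $p=1/4$ gives $\mathbb P(|x(S')|\le1)\le1/2$.
- Otherwise $\|x\|_2^2<64C_0^2$, so $|x(S)|>A$. The two conditional means of $x(S')$ differ by more than $\epsilon A$, so one exceeds $\epsilon A/2$ in modulus. The conditional variance is at most $16C_0^2$. For $A$ large enough, Chebyshev's inequality gives $|x(S')|>1$ with probability at least $1-2\epsilon$ under that value of $\zeta$. ∎

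*Proof of Theorem 5.2(a).* Put $\alpha_0=(\alpha+(d+1)\beta)/2<\alpha$. Choose $\gamma>\beta$ and $\epsilon\in(0,1/4]$ such that
$$(d+1)\gamma'+8\epsilon\le\alpha_0.$$
By Lemma A.1(a), $\hat\mu$ is central except with probability $1/(2K)$. Condition on a central $\hat\mu$. Fix any $\omega>C_1D_KW^*_\beta(P)$ and rescale so that $\omega=1$. Lemma B.1 then supplies a vector $Q$ satisfying the hypotheses of Lemma C.1. Put
$$\Lambda=\log(2K),\qquad\rho=(1+K\Lambda/m)^{1/(2d)}.$$
We will construct, except with probability $1/(2K)$, a feasible vector of total at most $C\rho\log K$. Undoing the rescaling and letting $\omega$ decrease to $C_1D_KW^*_\beta(P)$ then proves (a).

**Step 1: splitting the residuals.** Let $\mathcal U$ be the set of powers of two in $[1/K,1]$. Fix $u\in\mathcal U$, and put $p_i=u\rho^{-2i}$ for $0\le i<d$. Define
$$\mathcal X_u=\{x:p_iH_{p_i}(x)\le A\text{ for all }0\le i<d\}.$$
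For $u=1$, replace the condition with $i=0$ by the stronger condition $\|x\|_2^2\le A$.

Apply Lemma C.1 to $S$ for $i=0$, using (a) if $u<1$ and (b) if $u=1$. Apply (a) to the empty set for each $i\ge1$. This gives
$$\mathbb P\big(X\notin\mathcal X_u\text{ or }|X(S)|>Au\big)\le(d+1)\gamma'\qquad\text{whenever }Q(S)\le u.\tag{8}$$

Associate two vectors $y,z$ with each $x$. Both vanish if $x\notin\mathcal X_u$. Otherwise,
$$y_k=\min\{|x_k|,A\rho u\}\,\mathbf 1\{|x_k|>p_{d-1}/\rho\},\qquad z_k=x_k\mathbf 1\{|x_k|\le p_{d-1}/\rho\}.$$
They satisfy
$$\|y\|_1\le dA^2\rho,\qquad\|z\|_2^2\le A\rho^{2-2d},\qquad\|z\|_\infty\le\rho^{1-2d}.\tag{9}$$

For the first bound, suppose $y_k>0$, and let $i$ be the least index with $|x_k|>p_i/\rho$. Then $y_k\le A\rho p_i$: for $i=0$ this is the truncation, and for $i\ge1$ it follows from $|x_k|\le p_{i-1}/\rho=\rho p_i$. Also $y_k\le|x_k|\le\rho x_k^2/p_i$. Hence $y_k\le A\rho p_i\min\{1,x_k^2/p_i^2\}$, and summing proves the bound. The second bound follows from $\|z\|_2^2\le p_{d-1}^2H_{p_{d-1}}(x)\le Ap_{d-1}$. The third is immediate.

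The truncation is inactive on $S$ if $y(S)<\rho u$. It is always inactive when $u=1$, because $|x_k|\le\sqrt A$ on $\mathcal X_1$. Therefore, for $x\in\mathcal X_u$,
$$|x(S)-z(S)|\le y(S)\qquad\text{if }u=1\text{ or }y(S)<\rho u.\tag{10}$$

**Step 2: population bounds.** Let $y,z$ now be the vectors associated with $X$, and $y^{(j)},z^{(j)}$ those associated with $X^{(j)}$. Define
$$b_k=\sqrt{\frac{\Lambda\,\mathbb Ez_k^2}{m}}+\frac{\Lambda\rho^{1-2d}}m,\qquad w^u_k=Q_k+\frac{\mathbb Ey_k+b_k}{\epsilon\rho},\qquad\hat w^u_k=\frac1{\epsilon\rho m}\sum_{j=1}^my^{(j)}_k.$$
By (9), the Cauchy–Schwarz inequality and $K\Lambda/m\le\rho^{2d}$, we have $b([K])\le(\sqrt A+1)\rho$. So both $w^u$ and $\hat w^u$ always have total at most $C$.

Let $\mathcal S_u=\{S:w^u(S)\le u\}$ for $u<1$, and let $\mathcal S_1=\mathcal F_{\rm all}$. These families are nonrandom. For $S\in\mathcal S_u$, put $t_S=\max\{u,w^u(S)\}$, which equals $u$ when $u<1$. Define
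$$f_S(x)=\mathbf 1\{x\notin\mathcal X_u\}+\phi\Big(\frac{z(S)}{\rho t_S}\Big),\qquad\phi(s)=\min\{1,(|s|-A-1)^+\}.$$
Since $z=0$ outside $\mathcal X_u$, we have $0\le f_S\le1$.

If $x\in\mathcal X_u$, $|x(S)|\le Au$ and $y(S)<\rho t_S$, then (10) gives $|z(S)|\le(A+1)\rho t_S$, so $f_S(x)=0$. Markov's inequality gives $\mathbb P(y(S)\ge\rho t_S)\le\epsilon$. With (8), this shows that
$$\mathbb Ef_S(X)\le(d+1)\gamma'+\epsilon.\tag{11}$$

**Step 3: uniform convergence.** Let $\sigma_j$ be independent random signs, and put $\bar z=m^{-1}\sum_j\sigma_jz^{(j)}$. For $s=\Lambda/(mb_k)$, we have $s|z_k|\le1$ and $ms^2\mathbb Ez_k^2\le\Lambda$. Since $\cosh v\le1+v^2$ for $|v|\le1$,
$$\mathbb E\exp(\pm\Lambda\bar z_k/b_k)\le(1+s^2\mathbb Ez_k^2)^m\le e^\Lambda.$$
Summing over the $2K$ choices of coordinate and sign, and applying Jensen's inequality, gives $\mathbb E\max_k|\bar z_k|/b_k\le2$.

We use two standard inequalities (Boucheron et al., 2013, Chapter 11). Symmetrization bounds the expected supremum of a centered empirical process by twice the expected supremum of its Rademacher process. Contraction says that composing the functions with a $1$-Lipschitz map vanishing at zero does not increase the latter. Both suprema are taken without absolute values.

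The indicator in $f_S$ does not depend on $S$, so its centered average contributes zero in expectation. Since $b(S)\le\epsilon\rho t_S$, we obtain
$$\mathbb E\max_{S\in\mathcal S_u}\Big(\frac1m\sum_jf_S(X^{(j)})-\mathbb Ef_S(X)\Big)\le2\,\mathbb E\max_{S\in\mathcal S_u}\frac{\bar z(S)}{\rho t_S}\le4\epsilon.$$
Changing one observation changes the maximum on the left by at most $1/m$. By McDiarmid's inequality and (11), except with probability $|\mathcal U|e^{-2m\epsilon^2}\le1/(2K)$,
$$\frac1m\sum_jf_S(X^{(j)})\le(d+1)\gamma'+6\epsilon\qquad\text{for all }u\in\mathcal U,\ S\in\mathcal S_u.\tag{12}$$

**Step 4: combining the scales.** Assume (12), and put
$$w_k=\frac1K+\sum_{u\in\mathcal U}(w^u_k+\hat w^u_k).$$
Then $w([K])\le C\log K$.

Given a nonempty $S$, let $u$ be the least element of $\mathcal U$ with $u\ge\min\{1,w(S)\}$, and put $t=\max\{u,w(S)\}$. Then $S\in\mathcal S_u$, and $t=u$ if $u<1$. Since $w(S)\ge1/K$, we also have $t_S\le t\le2w(S)$.

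Because $\hat w^u(S)\le t$, at most $\epsilon m$ indices have $y^{(j)}(S)\ge\rho t$. By (12), at most $((d+1)\gamma'+6\epsilon)m$ indices have $f_S(X^{(j)})=1$. Every other index has $X^{(j)}\in\mathcal X_u$, and (10) gives
$$|X^{(j)}(S)|\le(A+2)\rho t_S+\rho t\le2(A+3)\rho\,w(S).$$
The number of exceptions is at most $(\alpha-\epsilon)m$, which is less than $m_\alpha$ once $\epsilon m\ge1$. By (2), the vector $2(A+3)\rho w$ is feasible. ∎

*Proof of Theorem 5.2(b).* Use the same normalization, and apply Step 1 with $u=1$ and $\rho=K^{1/(2d)}$. That step is valid for any $\rho\ge1$. By (9), every $x\in\mathcal X_1$ has
$$\|x\|_1\le dA^2\rho+K\rho^{1-2d}=(dA^2+1)\rho.$$
By (8) and Hoeffding's inequality, at most $m_1=\lfloor\alpha_0m\rfloor$ calibration vectors lie outside $\mathcal X_1$, except with probability $1/(2K)$. All kept vectors then satisfy the displayed bound. Since $m_\alpha-m_1\ge(\alpha-\alpha_0)m-1\ge cm$, formula (3) gives $\hat W\le C\rho$. ∎

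*Proof of Theorem 5.2(c).* Take $\gamma=(\alpha+\beta)/2$. By Lemma A.1 and a union bound over the $2^K$ subsets, with probability at least $1-1/K$, $\hat\mu$ is central and $\hat q\le q_\gamma$ on $\mathcal F_{\rm all}$. The vector of Lemma B.1 is then feasible. ∎

## Appendix D Proof of Theorem 5.3

Choose $b<\beta$ such that $\gamma:=(d+2)b$ satisfies $\alpha<\gamma\le1/2$. Choose $\epsilon\in(0,1)$ with $b(1+4d\epsilon)\le\beta$, and put $\delta=(1-\alpha/\gamma)/3$.

Let $M=n+1$ for part (a), and $M=\lceil n^2/\delta\rceil$ for part (b). Put $N=\lceil4M/\delta\rceil$. By the assumption on $K$, we may suppose $K\ge(d+1)N$. For $d\ge1$, put
$$r=\Big\lfloor\Big(\frac K{(d+1)N}\Big)^{1/d}\Big\rfloor\ge c\,(K/M)^{1/d}.$$
For $d=0$, put $r=1$.

**The distribution.** Form disjoint layers of circuits, indexed by $g=0,\dots,d$. Layer $g$ consists of $N$ blocks of $r^g$ circuits each. Draw $Y\sim P$ as follows, with all unspecified coordinates equal to zero.

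- With probability $1-\gamma$, set $Y=0$.
- With probability $2b$ (type $0$), set $Y=e_I-e_{I'}$, where $I,I'$ are independent and uniform in layer $0$.
- For each $g=1,\dots,d$, with probability $b$ (type $g$), choose a uniform block of layer $g$. Fill it with independent uniform signs multiplied by $r^{-g}$.

**The oracle is narrow.** For a set $S$, let $s_g$ be the fraction of layer $g$ that it contains, and put $s=\sum_gs_g$. The probability that $Y$ has type $0$ and $Y(S)\ne0$ is
$$2b\cdot2s_0(1-s_0)\le b\min\{1,4s\}.\tag{13}$$
If $d=0$, the zero box is therefore $\beta$-valid on $\mathcal F_{\rm all}$.

For $d\ge1$, put $\kappa=1/(\epsilon\sqrt r)$. Set $Q_k=\kappa/(Nr^g)$ on layer $g$ and $Q_k=0$ elsewhere, so that $Q(S)=\kappa s$. If $s=0$, the box $\pm Q$ always covers $Y(S)$. Suppose $s>0$.

Given type $g\ge1$, the chosen block meets $S$ in $s_gr^g$ circuits on average, and the second moment of $Y(S)$ is $s_gr^{-g}$. The inequalities of Markov and Chebyshev give
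$$\mathbb P\big(|Y(S)|>\kappa s\mid\text{type }g\big)\le\min\Big\{1,\ sr^g,\ \frac{\epsilon^2r^{1-g}}s\Big\}.\tag{14}$$

By (13) and (14), each type contributes at most $b$ to the miscoverage. Type $0$ contributes more than $4\epsilon b$ only if $s>\epsilon$. Type $g\ge1$ does so only if $\epsilon r^{-g}<s<\epsilon r^{1-g}$. These $d+1$ ranges are disjoint, so the total miscoverage is at most $b+4d\epsilon b\le\beta$. Consequently,
$$W_\beta(P,\mathcal F_{\rm all})\le2(d+1)\kappa\le C\,(M/K)^{1/(2d)}.$$

**Every valid method is wide.** Draw a pool $Z^{(1)},\dots,Z^{(M)}$ independently from $P$, conditioned on having one of the types $0,\dots,d$. Record the blocks that each draw uses, where a draw of type $0$ uses $I$ and $I'$.

Call a draw *isolated* if no other draw uses any of its blocks and, in type $0$, $I\ne I'$. A given draw fails to be isolated with probability at most $4M/N\le\delta$.

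For each isolated draw, collect the circuits of its support that carry its more frequent sign, breaking ties toward the positive sign. Let $S$ be the union of these collections. It is a function of the pool alone. An isolated draw has $\ell_1$ norm at least one, nonzero entries of equal modulus, and a support disjoint from all the others. Hence
$$|Z^{(i)}(S)|\ge1/2\qquad\text{for every isolated }Z^{(i)}.\tag{15}$$

Independently of the pool, sample indices $\pi(1),\dots,\pi(n+1)$ uniformly from $[M]$, without replacement in part (a) and with replacement in part (b). Let $B_1,\dots,B_{n+1}$ be independent Bernoulli$(\gamma)$ variables, independent of everything else, and put
$$Y^{(j)}=B_jZ^{(\pi(j))}.$$
Given the pool, $S$ is fixed, and this sequence is exchangeable in part (a) and i.i.d. in part (b). A valid method therefore miscovers $Y^{(n+1)}(S)$ with probability at most $\alpha$, conditionally on the pool and hence unconditionally.

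Let $E$ be the event that $\hat W<1/2$ and $Z^{(\pi(n+1))}$ is isolated. On $E$, the interval $[\hat L(S),\hat U(S)]$ has length less than $1/2$. By (15), it misses at least one of $0$ and $Z^{(\pi(n+1))}(S)$. The variable $B_{n+1}$ chooses between these two values, independently of the pool, the indices and the interval. Since $\gamma\le1/2$,
$$\alpha\ge\gamma\,\mathbb P(E)\ge\gamma\big(\mathbb P(\hat W<1/2)-\delta\big).$$
Thus $\mathbb P(\hat W\ge1/2)\ge2\delta$.

In part (a), the unconditional law of $(Y^{(1)},\dots,Y^{(n)})$ is exactly $P^n$. In part (b), it is $P^n$ conditionally on the first $n$ indices being distinct, which fails with probability at most $\binom n2/M\le\delta$. In both cases,
$$P^n(\hat W\ge1/2)\ge\delta.$$

Finally, replacing $Y$ by $r^d(Y+\mathbf 1)$ makes every coordinate a nonnegative integer. The argument is unchanged, with all widths multiplied by $r^d$. ∎
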